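# POINT-WISE CONFIDENCE INTERVALS AT INDIVIDUAL DENSITIES IN GARCH-TYPE MODEL: INTEGER VERSUS NON-INTEGER SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the GARCH-type model with $v$ uniform noise factors, Wu, Wang and Zeng obtained the point-wise minimax rate $n^{-s/(2s+2v+1)}$ on a local Hölder ball of order $s$. This paper asks how far the resulting error bound can be improved at individual densities. We consider confidence intervals at an interior point which keep their level on the whole ball, whose order and radius are known. Their lengths are compared at densities which stay away from zero and from the prescribed upper bound. The shortest length possible at such a density has order $n^{-1/2}$ for $s\ge1$ and $n^{-s/(2s+2)}$ for $s<1$. Our main result is that a single interval can be optimal, up to a constant, at all these densities if and only if $s$ is an integer. For any other $s$, every interval loses a power of $n$ at some density. For non-integer $s>1$, the order of the least possible loss lies between $n^{1/(4\lceil s\rceil+4v+2)}(\ln n)^{-3}$ and $n^{1/(4s+4v+2)}$.

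*Mathematics subject classification:* 62G07, 62G15, 62G20.

*Key words:* GARCH-type model, Local Hölder condition, Confidence interval, Lower bound, Data-driven.

## 1. Introduction

Recovering the law of a hidden factor from products is a basic problem in volatility modelling and in multiplicative censoring [15]. In the GARCH-type model one observes i.i.d. copies $Y_1,\dots,Y_n$ of

$$Y=XZ,\qquad Z=U_1\cdots U_v. \tag{1.1}$$

Here $v\ge1$ is a known integer, the $U_i$ are uniform on $(0,1)$, $X$ has an unknown density $f$ on $[0,1]$, and all factors are independent.

Chesneau [7] studied wavelet estimators of $f$ under the $L^2$-risk. For the point-wise risk under a local Hölder condition, Wu, Wang & Zeng [16] obtained the optimal rate $n^{-s/(2s+2v+1)}$, together with adaptive estimators which attain it up to logarithms. Point-wise rates for more general multiplicative errors are given in [2, 3]. The optimality in these works refers to the worst density of a class.

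We ask how much better one can do at the other densities. The risk at a single $f$ cannot answer this, since a constant estimator makes it zero. We therefore ask for an error bound which is computed from the data and is valid on the whole class, that is, for a confidence interval.

Fix an open interval $\Omega\ni x_0$ with $\overline\Omega\subset(0,1)$. Write $s=N+\delta$ with an integer $N\ge0$ and $0<\delta\le1$, and put

$$[f]_s:=\sup_{x\ne y\in\Omega}\frac{|f^{(N)}(x)-f^{(N)}(y)|}{|x-y|^\delta}.$$

The class of [16], with Hölder constant $L>0$, is

$$\Sigma:=\{f:\ f\text{ is a density on }[0,1],\ f\le M,\ f\in C^N(\Omega),\ [f]_s\le L\}.$$

To separate the effect of the Hölder condition from that of the bounds $0\le f\le M$, we assume $0<b<1<M-b$ and compare lengths on

$$\Sigma_b:=\{f\in\Sigma:\ b\le f\le M-b\text{ on }[0,1]\}.$$

Fix $0<\alpha<1/2$. A random interval $I$, possibly empty, is *honest* if $P_g\{g(x_0)\in I\}\ge1-\alpha$ for every $g\in\Sigma$. Define

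$$B_n(f):=\inf_{I\text{ honest}}E_f|I|,\qquad \Lambda_n:=\inf_{I\text{ honest}}\ \sup_{f\in\Sigma_b}\frac{E_f|I|}{B_n(f)}.$$

Thus $B_n(f)$ is the best length at $f$, and $\Lambda_n$ is the price of using one interval for all $f$. We write $A\lesssim B$ if $A\le CB$ for large $n$, with $C$ depending only on $s,v,x_0,\Omega,L,M,b,\alpha$. The symbols $\gtrsim$ and $\sim$ are used accordingly.

The benchmark $B_n(f)$ is that of Cai, Low & Xia [5], who attained it at every monotone and every convex regression function. Strictly inside a Hölder ball, it has the order of the minimax rate; see [1, 4, 12] and Remark 2.1. As noted in [5], that conclusion leaves out the boundary of the ball. To our knowledge, whether the benchmark can be attained throughout a Hölder ball has not been settled before.

The results are arranged as follows. Section 2 finds the largest improvement which is possible at one density:

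$$\inf_{f\in\Sigma_b}B_n(f)\sim\begin{cases}n^{-1/2},&s\ge1,\\ n^{-s/(2s+2)},&s<1.\end{cases}$$

Neither exponent depends on $v$. Section 3 contains the main lower bound. For non-integer $s$,

$$\Lambda_n\gtrsim\Big(\frac{n^{1/(4\lceil s\rceil+4v+2)}}{(\ln n)^3}\Big)^{\varkappa},\qquad \varkappa:=\begin{cases}1,&s>1,\\ s/(s+1),&s<1.\end{cases} \tag{1.2}$$

Section 4 proves $\Lambda_n\lesssim n^{1/(4s+4v+2)}$ for every $s$, and $\Lambda_n\lesssim1$ for integer $s$. Hence **$\Lambda_n$ is bounded if and only if $s$ is an integer**. The exact exponent of $\Lambda_n$ for non-integer $s$ is not determined here.

## 2. Individual Rates

This section reduces $B_n(f)$ to a modulus of continuity, and then finds its smallest possible order. Put $\varepsilon:=n^{-1/2}$ and $d:=N+v$. The density of $Y$ is

$$f_Y(y)=\int_y^1\frac{(\ln(x/y))^{v-1}}{(v-1)!}\,f(x)\,\frac{dx}{x}. \tag{2.1}$$

On compact subsets of $(0,1)$, one has $f_Y\lesssim1$ for $f\in\Sigma$ and $f_Y\gtrsim1$ for $f\in\Sigma_b$.

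As in [7, 16], let $G_v$ and $T_v$ be the $v$-th iterates of $Gh=-xh'$ and $Th=(xh)'$. Then $G_vf_Y=f$, and $T_v$ is the formal adjoint of $G_v$. If $u\in W^{v,\infty}$ has compact support in $(0,1)$, then adding $G_vu$ to $f$ adds $u$ to $f_Y$, and $\int G_vu=\int u$.

Call $u\in C^d(\Omega)$ *admissible* for $f\in\Sigma$ if $w:=G_vu$ satisfies $[f+w]_s\le L$. For instance, $g_Y-f_Y$ is admissible for each $g\in\Sigma$. Define

$$\omega(f,r):=\sup\{|w(x_0)|:\ u\text{ admissible},\ \|u\|_{L^2(\Omega)}\le r\},\qquad \omega_n(f):=\omega(f,\varepsilon).$$

The admissible set is convex. It contains all multiples of $(\ln x)^v$, for which $w$ is constant. Therefore

$$\omega(f,\lambda\varepsilon)\le\max\{1,\lambda\}\,\omega_n(f),\qquad \omega_n(f)\gtrsim\varepsilon. \tag{2.2}$$

For an integer $0\le i\le s$ and $\psi\in C^{i+v}$ with compact support in $\Omega$, integration by parts gives

$$\Big|\int\psi w^{(i)}\Big|\lesssim\|u\|_{L^2(\operatorname{supp}\psi)}\sum_{j\le i+v}\|\psi^{(j)}\|_2. \tag{2.3}$$

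Fix a smooth non-increasing $\chi$ which equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$. Put

$$\chi_R(x):=\chi(|x-x_0|/R),\qquad K_i(x):=\frac{(x_0-x)^{i-1}}{(i-1)!}\,1_{\{x<x_0\}}.$$

For $1\le i\le s$ and small $R$,

$$\int\chi_RK_iw^{(i)}=w(x_0)+(-1)^i\int_{x<x_0}(\chi_RK_i)^{(i)}w. \tag{2.4}$$

The weight in the last integral is smooth and vanishes near $x_0$. For fixed $R$, that integral is $O(\|u\|_2)$ by (2.3).

The next proposition is a version for model (1.1) of well-known Gaussian results [4, 5, 9].

**Proposition 2.1.** *For $f\in\Sigma_b$, one has $B_n(f)\sim\omega_n(f)$.*

*Proof.* Let $u$ be admissible with $\|u\|_2\le\varepsilon$. Since $[w]_s\le2L$, the function $w$ differs by $O(1)$ from a polynomial of degree at most $N$. Hence $u$ is the sum of a function bounded in $W^{v,\infty}(\Omega)$ and an element of a fixed finite-dimensional space. The latter has bounded $L^2$-norm, so $\|u\|_{W^{v,\infty}(\Omega)}\lesssim1$. In particular, $\omega_n(f)<\infty$.

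Choose such a $u$ with $|w(x_0)|\ge\omega_n(f)/2$. By higher-order reflection and a cut-off, extend it to a function supported in a fixed compact subset of $(0,1)$. This preserves the $L^2$ and $W^{v,\infty}$ bounds up to constants. Subtracting a multiple of a fixed smooth bump outside $\overline\Omega$, we may also assume $\int u=0$.

For a small constant $\eta>0$, the function $g=f+\eta G_vu$ belongs to $\Sigma$, and $\int(g_Y-f_Y)^2/f_Y\lesssim\eta^2/n$. We can thus make the total variation distance between the two samples at most $(1-2\alpha)/2$. Under $f$, an honest interval then contains both $f(x_0)$ and $g(x_0)$ with probability at least $(1-2\alpha)/2$. This proves $B_n(f)\gtrsim\omega_n(f)$.

Conversely, for each sign, the convex set $\{(u,\pm w(x_0)):u\text{ admissible}\}\subset L^2(\Omega)\times\mathbb R$ contains the origin. It does not meet the open convex set $\{(u,r):\|u\|_2<\varepsilon,\ r>\omega_n(f)\}$. Separation gives $\psi^\pm\in L^2(\Omega)$ such that

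$$\pm w(x_0)-\int\psi^\pm u\le\omega_n(f)-\varepsilon\|\psi^\pm\|_2$$

for all admissible $u$. The choice $u=0$ shows $\varepsilon\|\psi^\pm\|_2\le\omega_n(f)$. Extend $\psi^\pm$ by zero, and take the interval with upper and lower end-points

$$f(x_0)\pm\Big[\frac1n\sum_{i=1}^n\psi^\pm(Y_i)-E_f\psi^\pm(Y)+C\omega_n(f)\Big].$$

Under each $g\in\Sigma$, the sample means have standard deviation $O(\omega_n(f))$. By Chebyshev's inequality, the interval is honest for large $C$. Its expected length at $f$ is $O(\omega_n(f))$. □

**Remark 2.1.** Let $h=n^{-1/(2s+2v+1)}$. Applying (2.3) to a smooth kernel of order $N$ and bandwidth $h$ gives $\omega_n(f)\lesssim h^s$. If $[f]_s\le L'$ for a fixed $L'<L$, a small multiple of $u=h^{s+v}V((\cdot-x_0)/h)$ is admissible for any fixed smooth bump $V$. Choosing $V^{(v)}(0)\neq0$ gives $\omega_n(f)\sim h^s$, with constants depending on $L'$. So on $\Sigma_b$, the rate of [16] can be improved only at or near the boundary of the ball.

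We now construct densities on that boundary for $\delta<1$. The idea is to pair the points near $x_0$ with distant points, so that the Hölder inequality is an equality for every pair. The function $\Phi$ below is a Kantorovich potential for the concave cost $c(r):=Lr^\delta$. The nested structure of such pairings is known from optimal transport on the line [13].

Fix a small $a>0$ and put $q:=d+2$,

$$x_1:=x_0+a,\qquad y_0:=x_0+3a,$$

$$J_-:=[x_0-a,x_1],\qquad J_+:=[x_1,x_0+5a],\qquad A:=[y_0-a,y_0+a].$$

We require $J:=J_-\cup J_+\subset\Omega$. For $0\le\ell\le1$, define a non-increasing map of $J_+$ onto $J_-$ by

$$\Gamma(y):=x_0-\frac\ell2(y-y_0)-(1-\ell)\,a\,\operatorname{sgn}(y-y_0)\Big(\frac{\operatorname{dist}(y,A)}a\Big)^q.$$

It is bounded in $C^{d+1}$ uniformly in $\ell$, and

$$\Gamma(x_1)=x_1,\qquad \ell/2\le|\Gamma'|\le q,\qquad x_1-\Gamma(y)\ge(y-x_1)/4. \tag{2.5}$$

For $y\in J_+$, set

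$$\Phi(y):=\int_{x_1}^yc'(\sigma-\Gamma(\sigma))\,d\sigma,\qquad \Phi(\Gamma(y)):=\Phi(y)-c(y-\Gamma(y)).$$

The last expression has derivative $c'(y-\Gamma(y))\Gamma'(y)$. Hence $\Phi$ is well defined even for $\ell=0$, and $\Phi'(t)=c'(\Gamma^{-1}(t)-t)$ a.e. on $J_-$. Extend $\Phi$ continuously by constants outside $J$. The slack of a pair $(t,y)\in J_-\times J_+$ is

$$S(t,y):=c(y-t)-\Phi(y)+\Phi(t).$$

By construction, $S(\Gamma(y),y)=0$.

**Lemma 2.1.** *Let $\delta<1$. There is $\gamma>0$ such that the following hold uniformly in $\ell$.*

(i). *$S(\Gamma(y'),y)\gtrsim\ell(y-y')^2$ for $y,y'\in J_+$, and $S(\Gamma(y'),y)\lesssim\ell(y-y')^2$ for $y,y'\in A$.*

(ii). *Let $p$ be supported in $J$ and have $\delta$-Hölder constant at most $\gamma L$ on $\mathbb R$. If $p(y)-p(t)\le S(t,y)$ on $J_-\times J_+$, then $\Phi+p$ has $\delta$-Hölder constant at most $L$.*

*Proof.* One has

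$$S(\Gamma(y'),y)=\int_{y'}^y\big[c'(\sigma-\Gamma(y'))-c'(\sigma-\Gamma(\sigma))\big]\,d\sigma.$$

Since $c'$ and $\Gamma$ are non-increasing, the integrand has the sign of $\sigma-y'$. The lower bound in (i) follows from $|c''|\gtrsim1$ on $(0,6a]$ and $|\Gamma'|\ge\ell/2$. On $A$, one has $|\Gamma'|=\ell/2$ and both arguments of $c'$ exceed $a$. This gives the upper bound.

By (2.5), $0\le\Phi'(x)\le(1-\gamma)c'(|x-x_1|)$ a.e., where $1-\gamma=(1+1/(2q))^{\delta-1}$. So $\Phi$ has Hölder constant at most $(1-\gamma)L$ on each of $J_-$ and $J_+$. For $t\in J_-$ and $y\in J_+$, the monotonicity of $\Phi$ and the assumptions on $p$ give

$$-\gamma c(y-t)\le(\Phi+p)(y)-(\Phi+p)(t)\le c(y-t).$$

As $\Phi+p$ is constant on either side of $J$, (ii) follows. □

Let $F$ be the $N$-fold primitive of $\Phi$ from $x_0$, and put $f^*_\ell:=1+F-\int_0^1F$ on $[0,1]$. Then $|f_\ell^*-1|\le2L(6a)^\delta$. We fix $a$ so small that this is less than $\frac12\min\{1-b,M-b-1\}$. By Lemma 2.1 with $p=0$, we have $f^*_\ell\in\Sigma_b$.

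More generally, suppose that $f\in\Sigma$ and $f^{(N)}=\Phi-\rho+\text{const}$ on $\Omega$, where $\rho=0$ on $J_-$. Then every admissible $u$ satisfies

$$w^{(N)}(t)\ge w^{(N)}(y)-S(t,y)-\rho(y),\qquad t\in J_-,\ y\in J_+. \tag{2.6}$$

In this way, observations in $J_+$ give information about $f$ near $x_0$.

**Theorem 2.1.** *Let $\varrho_n:=n^{-1/2}$ for $s\ge1$ and $\varrho_n:=n^{-s/(2s+2)}$ for $s<1$. Then $B_n(f)\gtrsim\varrho_n$ for all $f\in\Sigma_b$. Moreover, $B_n(f^*)\lesssim\varrho_n$ for some $f^*\in\Sigma_b$ which does not depend on $n$.*

*Proof.* By Proposition 2.1, it suffices to consider $\omega_n$. For $s\ge1$, the lower bound is in (2.2).

Let $s<1$ and $\tau>0$. The functions

$$f+w^+:=\max\{f,\ f(x_0)+\tau-L|\cdot-x_0|^s\},$$

$$f+w^-:=\min\{f,\ f(x_0)-\tau+L|\cdot-x_0|^s\}$$

have Hölder constant at most $L$ on $\Omega$. Also $|w^\pm|\le\tau=|w^\pm(x_0)|$. If $w^+(x_0+t)\ne0$ and $w^-(x_0+t')\ne0$, the Hölder condition on $f$ gives

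$$2\tau\ge L\big(|t|^s+|t'|^s-(|t|+|t'|)^s\big)\ge L(2-2^s)\min\{|t|,|t'|\}^s.$$

So one of $w^\pm$ is supported within $O(\tau^{1/s})$ of $x_0$. Its image $u$ under (2.1) is admissible, and $\|u\|_{L^2(\Omega)}\lesssim\tau^{1+1/s}$. Hence $\omega_n(f)\gtrsim\varepsilon^{s/(s+1)}$.

For the upper bound, we choose $f^*$ in three cases. In each, $u$ is admissible for $f^*$ and $\|u\|_2\le\varepsilon$.

*Integer $s$.* Define $f^*$ like $f^*_\ell$, but with $\Phi(x)=L(x-x_0)$ on $J$. Then $w^{(s)}\le0$ a.e. on $J$. By (2.3) and (2.4), the integrals of $w^{(s)}$ against the non-negative weights $\chi_aK_s$ and $\chi_a(1-K_s)$ equal $\pm w(x_0)+O(\varepsilon)$. Thus $|w(x_0)|\lesssim\varepsilon$.

*Non-integer $s>1$.* Take $\ell=0$ and $f^*=f_0^*$. For $\mu\ge0$ supported in $J_-$, a change of variable and (2.6) give

$$\int\mu w^{(N)}=\int_{J_+}\mu(\Gamma)|\Gamma'|\,w^{(N)}(\Gamma)\ge\int_{J_+}\mu(\Gamma)|\Gamma'|\,w^{(N)}. \tag{2.7}$$

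Let $\mu$ be $\chi_aK_N$ or $\chi_a(1-K_N)$. Both are smooth on either side of $x_0$. Since $|\Gamma'|$ is a multiple of $\operatorname{dist}(\cdot,A)^{d+1}$, the weight $\mu(\Gamma)|\Gamma'|$ is of class $C^d$, with compact support inside $J_+$. The right-hand side of (2.7) is therefore $O(\varepsilon)$. The left-hand side is $\pm w(x_0)+O(\varepsilon)$, so $|w(x_0)|\lesssim\varepsilon$.

*The case $s<1$.* Take again $f^*=f_0^*$. By (2.6), $w(x_0)\ge w(y)$ for $y\in A$. Averaging with a smooth weight gives $w(x_0)\ge-C\varepsilon$.

For $0<r\le a$, apply (2.7) with $\mu=\chi_a-\chi_r$. Writing $\Psi(t)=qt^{q-1}\chi(at^q)$, one has

$$\chi_r(\Gamma(y))|\Gamma'(y)|=r^{1-1/q}\,\Psi\big(r^{-1/q}\operatorname{dist}(y,A)/a\big).$$

This is bounded in $C^v$ uniformly in $r$, because $q=v+2$. Hence $\int(\chi_a-\chi_r)w\ge-C\varepsilon$, and so $\int\chi_rw\le C\varepsilon$. Since $[w]_s\le2L$, we obtain $w(x_0)\le C(\varepsilon/r+r^s)$. The choice $r=\varepsilon^{1/(s+1)}$ ends the proof. □

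**Remark 2.2.** For $s<1$, the gain over the minimax rate is a feature of the inverse problem. The localized function $w^\pm$ above has $L^2$-norm $O(\tau^{1+1/(2s)})$. With direct observations ($v=0$), the modulus is therefore at least of the minimax order $n^{-s/(2s+1)}$ at every $f$.

## 3. Lower Bound

This section proves (1.2). We keep the equalities in the Hölder condition only on a random collection of short cells in $A$. An interval designed for one density can use these cells. The data, however, do not reveal whether any such cells exist.

To show the latter, we use two priors with matching moments. This method goes back to Lepski, Nemirovski & Spokoiny [11]; see [6] for its use in estimating the smallest of many Gaussian means.

Throughout this section $\delta<1$, and

$$\ell:=n^{-1/(2d+3)},\qquad m:=2\lceil\ln n\rceil,\qquad e_n:=\begin{cases}\ell^{N+1}/m^2,&N\ge1,\\ (\ell^2/m^2)^{s/(s+1)},&N=0.\end{cases}$$

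Thus $\varepsilon=\ell^{d+3/2}$. We first prepare a perturbation at $x_0$.

**Lemma 3.1.** *There is a smooth $u_*$, supported in $\{|x-x_0|\le a\ell/8\}$, such that $\int u_*=0$ and $w_*:=G_vu_*$ satisfies*

$$\|u_*\|_2\lesssim\varepsilon/m^2,\qquad [w_*]_s\lesssim1,\qquad w_*^{(N)}\ge-C\ell/m^2,\qquad |w_*(x_0)|\gtrsim e_n.$$

*Proof.* Note that $G_vu$ equals $(-x)^vu^{(v)}$ plus derivatives of lower order with polynomial coefficients. For $N\ge1$, all claims hold for

$$u_*=m^{-2}\ell^{d+1}V((\cdot-x_0)/\ell),$$

where $V\in C_0^\infty(-a/8,a/8)$, $\int V=0$ and $V^{(v)}(0)\ne0$.

For $N=0$, let $r=(\ell^2/m^2)^{1/(s+1)}$, which is $o(\ell)$. Start from $r^sV((\cdot-x_0)/r)$, where $V\ge0$ is a smooth bump with $V(0)=1$. Its mass is $O(\ell^2/m^2)$. Fix $V_0,\dots,V_v\in C_0^\infty(-a/8,a/8)$ dual to $1,t,\dots,t^v$. Subtracting a combination of the $V_j((\cdot-x_0)/\ell)$ with coefficients $O(\ell/m^2)$, we obtain a function $W$ whose moments of order $0,\dots,v$ vanish. Moreover, $\|W\|_1\lesssim\ell^2/m^2$.

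Let $u_*$ be the compactly supported $v$-fold primitive of $(-1)^vW$. Then $\int u_*=0$, and $|u_*^{(j)}|\lesssim\ell^{v+1-j}/m^2$ for $j<v$. In particular $w_*=x^vW+O(\ell^2/m^2)$, where the remainder has a bounded derivative. The claims follow, since $\ell/m^2=o(r^s)$. □

**Theorem 3.1.** *Let $s$ be a non-integer, and let $\varkappa$ be as in (1.2). For large $n$ and every honest interval $I$, there is $f\in\Sigma_b$ such that*

$$E_f|I|\gtrsim e_n\qquad\text{and}\qquad B_n(f)\lesssim e_n\,(m^3\ell^{1/2})^{\varkappa}.$$

*Consequently, (1.2) holds.*

*Proof.* **Step 1. The densities.** Fix $\beta\in C_0^\infty(-1/2,1/2)$ with $|\beta|\le1$, with $\beta=1$ on some interval $[-a_0,a_0]$, and with vanishing moments of order $0,\dots,d$. One obtains it from a narrow bump of height one, whose moments are cancelled by a small function supported elsewhere. The $d$-fold primitive $U$ of $\beta$ lies in $C_0^\infty(-1/2,1/2)$, and $\int U=0$.

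For integers $i$, let $y_i:=y_0+i\ell$ and $C_i:=[y_i-\ell/2,y_i+\ell/2)$. Call $\{|x-y_i|\le a_0\ell\}$ the *plateau* of the cell $C_i$. Call $C_i$ *active* if $|i\ell|\le a/2$. For active cells and a small constant $\eta>0$, put

$$u_i(x):=\eta(-y_i)^{-v}\ell^{d+1}U\big((x-y_i)/\ell\big).$$

Then $|(G_vu_i)^{(N+1)}|\lesssim\eta$, and for some constant $C_*$,

$$\big|(G_vu_i)^{(N)}-\eta\ell\,\beta((\cdot-y_i)/\ell)\big|\le C_*\eta\ell^2.$$

Let $\zeta$ equal $1$ on the active cells, decrease linearly to $0$ across the two neighbouring cells, and vanish elsewhere. Define the density $f_0$ like $f_\ell^*$, with $\Phi$ replaced by $\Phi-\eta(\ell+C_*\ell^2)\zeta$. For $\theta=(\theta_i)$ with $|\theta_i|\le1$, set

$$f_\theta:=f_0+\sum_i\theta_iG_vu_i.$$

Then $f_\theta(x_0)=f_0(x_0)$ and $f_\theta^{(N)}=\Phi-\rho_\theta+\text{const}$, where

$$\rho_\theta:=\eta(\ell+C_*\ell^2)\zeta-\sum_i\theta_i(G_vu_i)^{(N)}.$$

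The function $\rho_\theta$ is non-negative, has Lipschitz constant $O(\eta)$, and is supported in $\{|y-y_0|\le3a/4\}$. For an active cell,

$$\rho_\theta\ge\eta\ell(1-|\theta_i|)\ \text{ on }C_i,\qquad \rho_\theta\le2C_*\eta\ell^2\ \text{ on the plateau if }\theta_i=1. \tag{3.1}$$

Since $\|f_\theta-f_\ell^*\|_\infty\to0$, Lemma 2.1 (ii) gives $f_\theta\in\Sigma_b$ for small $\eta$. As $n\ell^{2d+3}=1$, we may also fix $\eta$ so that $\lambda_i:=\int u_i^2/(f_0)_Y\le1/n$.

Now suppose that $|\theta_i|\le\cos(\pi/m)$ for all $i$. We claim that

$$g_\theta:=f_\theta+\eta'w_*\in\Sigma$$

for a small constant $\eta'>0$. The function $p=\eta'w_*^{(N)}-\rho_\theta$ has a small Hölder constant. By Lemma 2.1 (ii), it remains to check that

$$-\eta'w_*^{(N)}(t)\le S(t,y)+\rho_\theta(y)\qquad\text{on }J_-\times J_+.$$

The left-hand side is at most $C\eta'\ell/m^2$. It vanishes unless $t=\Gamma(y')$ with $|y'-y_0|\le a/4$, so consider such a $t$. If $y$ lies in an active cell, then $\rho_\theta(y)\gtrsim\ell/m^2$ by (3.1). Otherwise $|y-y'|\ge a/8$, and $S(t,y)\gtrsim\ell$ by Lemma 2.1 (i). The claim follows.

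**Step 2. Honest intervals are long.** Let $j$ be uniform on $\{0,\dots,m-1\}$. Denote by $\pi_1$ and $\pi_0$ the laws of $\cos(2j\pi/m)$ and $\cos((2j+1)\pi/m)$, respectively. Their moments of order less than $m$ agree, because both sets of angles integrate trigonometric polynomials of degree less than $m$ exactly. Moreover, $\pi_1\{1\}=1/m$. Since $m$ is even, $\pi_0$ is supported in $[-\cos(\pi/m),\cos(\pi/m)]$.

Let $Q_1$ and $Q_0$ be the laws of the sample from $f_\theta$, when the $\theta_i$ are i.i.d. with law $\pi_1$ and $\pi_0$. Since $\int u_i=0$, the probability $p_i$ that $Y\in C_i$ does not depend on $\theta$. Condition on the cell in which each observation falls, and let $n_i$ be the count of $C_i$. Different cells are then independent under both $Q_1$ and $Q_0$.

In an active cell, the conditional likelihood ratio with respect to $f_0$ is the prior mean of

$$\prod_{Y_l\in C_i}\big(1+\theta_i\,u_i(Y_l)/(f_0)_Y(Y_l)\big).$$

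The terms in the expansion of this product are orthogonal, and those of degree less than $m$ have the same prior mean under $\pi_0$ and $\pi_1$. So the squared $L^2$-distance between the two ratios is at most $4\sum_{j\ge m}\binom{n_i}j(\lambda_i/p_i)^j$. As $E\binom{n_i}j=\binom njp_i^j$, its expectation is at most

$$4\sum_{j\ge m}\frac{(n\lambda_i)^j}{j!}\le\frac8{m!}.$$

Summing over the cells, we find that the total variation distance between $Q_0$ and $Q_1$ is $O(\ell^{-1}(m!)^{-1/2})=o(1)$. Since $n\|u_*\|_2^2\to0$, replacing $f_\theta$ by $g_\theta$ changes $Q_0$ by $o(1)$ in total variation.

An honest interval therefore contains both $f_0(x_0)$ and $f_0(x_0)+\eta'w_*(x_0)$ with $Q_1$-probability at least $1-2\alpha-o(1)$.

Call a cell contained in $A$ *tight* if $\rho_\theta\le2C_*\eta\ell^2$ on its plateau. The active cells with $\theta_i=1$ are tight, and so are all but two of the inactive cells. Put $\Delta:=\ell^{1/4}$. Call $\theta$ *good* if each subinterval of $A$ of length $\Delta$ contains at least $\Delta/(4m\ell)$ tight cells.

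By Chernoff's bound and a union bound over $O(1/\ell)$ positions, $\theta$ is good with probability $1-o(1)$ under the prior $\pi_1$. Hence there is a good $\theta$ with

$$E_{f_\theta}|I|\gtrsim e_n.$$

We fix this $\theta$ and estimate $\omega_n(f_\theta)$.

**Step 3. The information in the tight cells.** Let $u$ be admissible for $f_\theta$, with $\|u\|_2\le\varepsilon$. For $C_i\subset A$, let $\bar w_i$ be the average of $w^{(N)}$ against a fixed smooth probability density, rescaled to the plateau. By (2.3) and the Cauchy–Schwarz inequality,

$$\sum_i|\bar w_i|\lesssim\ell^{-d-1/2}\sum_i\|u\|_{L^2(C_i)}\lesssim\ell^{-d-1}\varepsilon=\ell^{1/2}.$$

Let $y\in A$, and choose a subinterval of $A$ of length $\Delta$ which contains $y$. For each tight cell in it, (2.6) and Lemma 2.1 (i) give

$$w^{(N)}(\Gamma(y))\ge\bar w_i-C(\ell\Delta^2+\ell^2)\ge\bar w_i-2C\ell^{3/2}.$$

Averaging over these cells, we bound the negative part by

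$$\big(w^{(N)}(\Gamma(y))\big)_-\lesssim\ell^{3/2}+\frac{m\ell}\Delta\sum_{|y_i-y|\le\Delta}|\bar w_i|.$$

Since $|\Gamma'|=\ell/2$ on $A$, integration yields

$$\int_A|\Gamma'|\,\big(w^{(N)}(\Gamma)\big)_-\lesssim m\ell^{5/2}. \tag{3.2}$$

Fix a smooth $\vartheta$ supported in $A$, with $0\le\vartheta\le1$ and $\vartheta=1$ on $\{|y-y_0|\le3a/4\}$. Let $\mu\ge0$ be supported in $\operatorname{supp}\chi_a$, with $C^d$-norm at most $M_\mu$ on either side of $x_0$. Then $(1-\vartheta)\mu(\Gamma)|\Gamma'|$ has $C^d$-norm $O(M_\mu)$, and $\rho_\theta$ vanishes on its support. By (2.6) and (2.3),

$$\int_{J_+}(1-\vartheta)\mu(\Gamma)|\Gamma'|\,w^{(N)}(\Gamma)\ge-CM_\mu\varepsilon. \tag{3.3}$$

**Step 4. The modulus is small.** Let $N\ge1$. From (3.2) and (3.3),

$$\int\mu w^{(N)}\ge-C\Big(M_\mu\varepsilon+m\ell^{5/2}\sup_{\Gamma(A)}\mu\Big). \tag{3.4}$$

Let $N'$ be the even number in $\{N-1,N\}$, and put

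$$P(x):=\ell^{N-1}\Big(1+\big((x-x_0)/\ell\big)^{N'}\Big)\ge K_N(x).$$

Both $\mu=\chi_aK_N$ and $\mu=\chi_a(P-K_N)$ satisfy $M_\mu\lesssim1/\ell$ and $\sup_{\Gamma(A)}\mu\lesssim\ell^{N-1}$. By (2.3) and (2.4), the left-hand side of (3.4) equals $\pm w(x_0)+O(\varepsilon/\ell)$ for these two weights. Since $v\ge1$,

$$|w(x_0)|\lesssim\varepsilon/\ell+m\ell^{N+3/2}\lesssim m\ell^{N+3/2}=e_n\,m^3\ell^{1/2}.$$

Let $N=0$. We have $\int\chi_aw=O(\varepsilon)$, and $\chi_a=1$ on $\Gamma(A)$. So (3.3) with $\mu=\chi_a$ gives $\int\vartheta|\Gamma'|\,w(\Gamma)\le C\varepsilon$. Together with (3.2) and $\varepsilon\le\ell^{5/2}$, this shows

$$\int_{|x-x_0|\le3a\ell/8}|w|\lesssim m\ell^{5/2}.$$

Hence $|w(x_0)|\lesssim m\ell^{5/2}/r+r^s$ for $r\le3a\ell/8$. Choosing $r=(m\ell^{5/2})^{1/(s+1)}=o(\ell)$, we obtain

$$|w(x_0)|\lesssim(m\ell^{5/2})^{s/(s+1)}=e_n\,(m^3\ell^{1/2})^{s/(s+1)}.$$

In both cases, Proposition 2.1 gives the stated bound on $B_n(f_\theta)$. Finally, $\ell^{-1/2}=n^{1/(4\lceil s\rceil+4v+2)}$, which proves (1.2). □

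**Remark 3.1.** The density in Theorem 3.1 depends on $n$ and $I$. The proof needs $\delta<1$, because only then does Lemma 2.1 leave room for the oscillating function $\rho_\theta$. When $\delta=1$, equality in the Hölder condition for one pair forces $f^{(N)}$ to be linear between the two points.

## 4. Data-driven Intervals

We begin with an upper bound for all $s$. For non-integer $s>1$, its exponent differs from that in (1.2) only in having $s$ in place of $\lceil s\rceil$.

**Theorem 4.1.** *For every $s>0$, one has $\Lambda_n\lesssim n^{1/(4s+4v+2)}$.*

*Proof.* Let $h=n^{-1/(2s+2v+1)}$. Since $G_vf_Y=f$, the densities $f_Y$ with $f\in\Sigma$ have uniformly bounded Hölder norms of order $s+v$ on $\Omega$. Let $\widehat f_Y$ be the projection estimator on piecewise polynomials of degree $d$, over a regular partition of $\Omega$ with mesh $\sim h$. With norms taken in $L^2(\Omega)$, the usual bias and variance bounds give

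$$E_f\|\widehat f_Y-f_Y\|_2^2\lesssim h^{2(s+v)}+(nh)^{-1}\lesssim\varepsilon^2/h.$$

Let $I$ be the closed convex hull of

$$\{g(x_0):\ g\in\Sigma,\ \|g_Y-\widehat f_Y\|_2<C\varepsilon h^{-1/2}\}.$$

It is honest for large $C$. By (2.2),

$$|I|\le2\omega_n(f)\big(Ch^{-1/2}+\varepsilon^{-1}\|\widehat f_Y-f_Y\|_2\big).$$

Thus $E_f|I|\lesssim h^{-1/2}\omega_n(f)$, and Proposition 2.1 applies. □

From now on $s$ is an integer, so that the Hölder condition reads $|f^{(s)}|\le L$ a.e. on $\Omega$. Put $k:=s+v$, $K:=K_s$ and

$$\mathcal Lu:=(G_vu)^{(s)},\qquad \mathcal L^*\varphi:=(-1)^sT_v(\varphi^{(s)}),\qquad \mathcal N:=\{P:\mathcal L^*P=0\text{ on }\Omega\}.$$

The space $\mathcal N$ has dimension $k$ and contains the polynomials of degree less than $s$. Write $\|\cdot\|_R$ for the supremum norm on $[x_0-R,x_0+R]$.

The next lemma shows that $\mathcal N$ behaves like a space of polynomials on small windows. Its second part rests on Hermite interpolation, which is a standard way of comparing measures through their moments; see, for example, [17].

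**Lemma 4.1.** *There is $R_0>0$ with $[x_0-R_0,x_0+R_0]\subset\Omega$ such that the following hold for $0<r\le R\le R_0$ and $P\in\mathcal N$ with $\|P\|_R=1$.*

(i). *$R^i\|P^{(i)}\|_R\lesssim1$ for $i\le k$. Moreover, $\int_{x_0}^{x_0+R/2}|P|\gtrsim R$ and $\|P\|_r\gtrsim(r/R)^{k-1}$.*

(ii). *If $\varphi\in C^{k-1}$ and $R^i\|\varphi^{(i)}\|_R\le1$ for $i<k$, then some $H\in\mathcal N$ satisfies $\|H\|_R\lesssim1$ and $|\varphi-H|\lesssim|P|$ on $[x_0-R,x_0+R]$.*

*Proof.* The operator $\mathcal L^*$ has polynomial coefficients, and its leading coefficient is $\pm x^v$. So $\mathcal N$ has a basis

$$P_i(x)=(x-x_0)^i+O((x-x_0)^k),\qquad 0\le i<k,$$

which is holomorphic near $x_0$. In the variable $\tau=(x-x_0)/R$, one has $R^{-i}P_i=\tau^i+O(R)$ on the complex disc $|\tau|\le4$.

Write $P=\sum b_iR^{-i}P_i$ and $p(\tau)=\sum b_i\tau^i$. For small $R_0$, the equivalence of norms on polynomials gives $\max|b_i|\sim1$ and the first two claims of (i). The third follows because the coefficients of $P$ at scale $r$ are $b_i(r/R)^i$.

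For (ii), choose a radius in $[2,3]$ at distance at least $1/(2k)$ from the moduli of all roots of $p$. Then $|p|\gtrsim1$ on the circle of that radius. By Rouché's theorem, $P$ has $e\le k-1$ zeros $z_1,\dots,z_e$ inside this circle. Let $\tau_j$ be the point of $[-1,1]$ nearest to $z_j$. The minimum principle for $P/\prod(\tau-z_j)$ gives

$$|P|\gtrsim\prod_{j\le e}|\tau-z_j|\ge\prod_{j\le e}|\tau-\tau_j|,\qquad -1\le\tau\le1.$$

Consider the map which sends the coefficients of $H=\sum_{i<e}b_i'R^{-i}P_i$ to the divided differences $H[\tau_1,\dots,\tau_j]$, $j\le e$. It is an $O(R)$ perturbation of a bounded triangular matrix with unit diagonal. Hence some $H$ with bounded coefficients interpolates $\varphi$ at the $\tau_j$, counted with multiplicity. The remainder formula gives $|\varphi-H|\lesssim\prod|\tau-\tau_j|\lesssim|P|$. □

Since $K$ vanishes to the right of $x_0$, part (i) implies that for $\varphi=\lambda K+P$ with $P\in\mathcal N$,

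$$\|\varphi\|_R\sim|\lambda|R^{s-1}+\|P\|_R\sim R^{-1}\int\chi_R|\varphi|. \tag{4.1}$$

For such $\varphi$, let $\psi_{R,\varphi}:=\mathcal L^*(\chi_R\varphi)$ away from $x_0$, and $\psi_{R,\varphi}(x_0):=0$. This function is smooth, is supported in $\{R/2\le|x-x_0|\le R\}$, and is bounded by $CR^{-k}\|\varphi\|_R$. Define $\sigma_R:=\varepsilon R^{1/2-k}$ and

$$D_R(\varphi):=\int\chi_R\big(L|\varphi|-\varphi f^{(s)}\big),\qquad \widehat D_R(\varphi):=L\int\chi_R|\varphi|-\frac1n\sum_{i=1}^n\psi_{R,\varphi}(Y_i).$$

The functional $D_R$ is non-negative and sublinear, and it is non-decreasing in $R$. By (2.4) and integration by parts, $E_f\widehat D_R(\varphi)=D_R(\varphi)+\lambda f(x_0)$. Let $\xi_R$ be the least number such that

$$|\widehat D_R(\varphi)-D_R(\varphi)-\lambda f(x_0)|\le\xi_R\,\sigma_R\|\varphi\|_R\qquad\text{for all }\varphi=\lambda K+P. \tag{4.2}$$

Apply Rosenthal's inequality [10] to the basis $R^{1-s}K$, $R^{-i}P_i$. For each fixed $p\ge2$, uniformly over $f\in\Sigma$,

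$$E_f\xi_R^p\lesssim1+(nR)^{1-p/2}\lesssim1,\qquad 1/n\le R\le R_0. \tag{4.3}$$

We need two further quantities:

$$\kappa_R:=\min_{P\in\mathcal N,\ \|P\|_R=1}\frac{D_R(P)}{\sigma_R},\qquad V_R:=\sum_\pm\inf_{P\in\mathcal N}\big\{D_R(\pm K+P)+\sigma_R\|\pm K+P\|_R\big\}.$$

The function $R\mapsto\kappa_R$ is continuous. By the definitions and Lemma 4.1 (i), for $r\le R\le R_0$,

$$\kappa_R\sigma_R\le4LR,\qquad \kappa_R\gtrsim(R/r)^{1/2}\kappa_r,\qquad V_r\le(R/r)^kV_R. \tag{4.4}$$

**Lemma 4.2.** *Let $f\in\Sigma$. Then $V_{R_0}\lesssim(1+\kappa_{R_0})\,\omega_n(f)$. If $R\le R_0$ and $\kappa_R>0$, then $V_R\lesssim(\kappa_R+\kappa_R^{-1})\,\omega_n(f)$.*

*Proof.* The set $\mathcal W:=\{\chi_R(\tilde z-f^{(s)}):|\tilde z|\le L\}$ is convex and weak-$*$ compact in $L^\infty(\Omega)$. Also $D_R(\varphi)=\max_{z\in\mathcal W}\int\varphi z$. For $\nu\ge0$, the expression $\int(\pm K+P)z+\nu\|P\|_R$ is continuous and convex in $P$, and continuous and affine in $z$. So the minimax theorem [14] gives

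$$\begin{aligned}d^\pm(\nu)&:=\inf_{P\in\mathcal N}\{D_R(\pm K+P)+\nu\|P\|_R\}\\ &=\max\Big\{\pm\int Kz:\ z\in\mathcal W,\ \Big|\int Pz\Big|\le\nu\|P\|_R\text{ for all }P\in\mathcal N\Big\}.\end{aligned}$$

Take any $z$ in the last set. Let $u$ solve $\mathcal Lu=z$ on $\Omega$ and vanish to the left of $x_0-R$. Then $u$ is admissible, because $|f^{(s)}+z|\le L$. By Taylor's formula, $w(x_0)=\int Kz$. We claim that

$$\|u\|_{L^2(\Omega)}\lesssim\kappa_R\varepsilon+\nu. \tag{4.5}$$

Let $P$ attain the minimum in $\kappa_R$. Since $Pz\le\chi_R(L|P|-Pf^{(s)})$ and the latter function is non-negative,

$$\int|Pz|=2\int(Pz)_+-\int Pz\le2\kappa_R\sigma_R+\nu.$$

Let $\psi\in C_0^\infty(\Omega)$ with $\|\psi\|_2=1$. Let $\varphi$ solve $\mathcal L^*\varphi=\psi$ and vanish near the right end of $\Omega$. Then $\int u\psi=\int z\varphi$.

Write $\varphi=\varphi_0+H_0$, where $H_0\in\mathcal N$ and $\varphi_0$ has zero Cauchy data at $x_0+R$. Gronwall's inequality gives $\|H_0\|_R\lesssim1$ and $\|\varphi_0^{(k-1)}\|_R\lesssim R^{1/2}$. Hence $R^i\|\varphi_0^{(i)}\|_R\lesssim R^{k-1/2}$ for $i<k$. By Lemma 4.1 (ii), there is $H\in\mathcal N$ with $\|H\|_R\lesssim1$ and $|\varphi_0-H|\lesssim R^{k-1/2}|P|$ on the support of $z$. Therefore

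$$\Big|\int u\psi\Big|\le\int|z|\,|\varphi_0-H|+\Big|\int z(H+H_0)\Big|\lesssim R^{k-1/2}\kappa_R\sigma_R+\nu,$$

which is (4.5). By (2.2), it follows that

$$d^\pm(\nu)\lesssim(1+\kappa_R+\nu/\varepsilon)\,\omega_n(f). \tag{4.6}$$

For $R=R_0$, take $\nu=\sigma_{R_0}\sim\varepsilon$. Since $\sigma_{R_0}\|K\|_{R_0}\lesssim\varepsilon\lesssim\omega_n(f)$, the first assertion follows.

For the second, let $\varphi^\pm=\pm K+P^\pm$ with arbitrary $P^\pm\in\mathcal N$. Put $D:=D_R(\varphi^+)+D_R(\varphi^-)$ and $Q:=\varphi^++\varphi^-\in\mathcal N$. Sublinearity gives $\kappa_R\sigma_R\|Q\|_R\le D_R(Q)\le D$. As $-\varphi^\pm=\varphi^\mp-Q$, it also gives

$$2L\int\chi_R|\varphi^\pm|=D_R(\varphi^\pm)+D_R(-\varphi^\pm)\le D+4LR\|Q\|_R.$$

By (4.1) and (4.4), we get $\sigma_R\|\varphi^\pm\|_R\lesssim D/\kappa_R$. Hence

$$V_R\lesssim(1+\kappa_R^{-1})\big(d^+(0)+d^-(0)\big),$$

and (4.6) with $\nu=0$ completes the proof. □

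Lemma 4.2 suggests choosing a window with $\kappa_R\sim1$. Selecting a scale by comparing an estimable quantity with its noise level is also the principle of [5]. Our rule is as follows. Let $R_j:=2^{-j}R_0$, where $j\ge0$ runs over the indices with $R_j\ge1/n$.

(i). Compute $\widehat\kappa_j:=\sigma_{R_j}^{-1}\big(\min\{\widehat D_{R_j}(P):P\in\mathcal N,\ \|P\|_{R_j}=1\}\big)_+$.

(ii). Let $\widehat\jmath$ be the smallest minimizer of $2^{j/4}(1+\widehat\kappa_j)$, and put $\widehat R:=R_{\widehat\jmath}$.

(iii). With a constant $t\ge1$, put $\widehat I:=\{r\in\mathbb R:-U^-\le r\le U^+\}$, where

$$U^\pm:=\inf_{P\in\mathcal N}\big\{\widehat D_{\widehat R}(\pm K+P)+t\sigma_{\widehat R}\|\pm K+P\|_{\widehat R}\big\}.$$

**Theorem 4.2.** *Let $s$ be an integer. If the constant $t$ and the sample size $n$ are large enough, then $\widehat I$ is honest and $E_f|\widehat I|\lesssim\omega_n(f)$ for all $f\in\Sigma$. In particular, $\Lambda_n\lesssim1$.*

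*Proof.* Fix $f\in\Sigma$. Put $R^*=R_0$ if $\kappa_{R_0}\le1$. Otherwise choose $R^*\in(2/n,R_0)$ with $\kappa_{R^*}=1$. This is possible by continuity, since $\kappa_{2/n}\to0$ by (4.4). In both cases, Lemma 4.2 gives $V_{R^*}\lesssim\omega_n(f)$.

Define $j^*$ by $R_{j^*}\le R^*<2R_{j^*}$, and let

$$\Xi:=\max_j2^{-|j-j^*|/4}(1+\xi_{R_j}),\qquad l:=|\widehat\jmath-j^*|.$$

By (4.3), each moment of $\Xi$ is bounded uniformly in $f$ and $n$. By (4.2), $|\widehat\kappa_j-\kappa_{R_j}|\le\xi_{R_j}$. Also $\kappa_{R_{j^*}}\lesssim1$ by (4.4). The selection rule therefore gives

$$2^{(\widehat\jmath-j^*)/4}(1+\widehat\kappa_{\widehat\jmath})\le1+\widehat\kappa_{j^*}\lesssim\Xi. \tag{4.7}$$

If $\widehat\jmath\ge j^*$, then $2^{l/4}\lesssim\Xi$. By (4.4), $V_{\widehat R}\lesssim\Xi^{4k}\omega_n(f)$.

If $\widehat\jmath<j^*$, then $\kappa_{R^*}=1$. By (4.4) and (4.7),

$$2^{l/2}\lesssim\kappa_{\widehat R}\le\widehat\kappa_{\widehat\jmath}+\xi_{\widehat R}\lesssim2^{l/4}\Xi.$$

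So again $2^{l/4}\lesssim\Xi$, and $1\lesssim\kappa_{\widehat R}\lesssim\Xi^2$. Lemma 4.2 gives $V_{\widehat R}\lesssim\Xi^2\omega_n(f)$.

In both cases $\xi_{\widehat R}\le2^{l/4}\Xi\lesssim\Xi^2$. Thus $P_f\{\xi_{\widehat R}>t\}\le\alpha$ for a constant $t$ which does not depend on $f$. When $\xi_{\widehat R}\le t$, (4.2) and $D_{\widehat R}\ge0$ show that $U^\pm\ge\pm f(x_0)$. Hence $\widehat I$ is honest.

Finally, (4.2) gives

$$|\widehat I|\le(t+\xi_{\widehat R})V_{\widehat R}\lesssim\Xi^{4k+2}\omega_n(f).$$

Taking expectations and using Proposition 2.1 proves the theorem. □

**Remark 4.1.** Theorems 3.1 and 4.2 give the dichotomy stated in the introduction. As $s$ increases to an integer $s_0\ge2$, the exponents in (1.2) and in Theorem 4.1 both tend to $1/(4s_0+4v+2)$. At $s=s_0$ itself, the price is bounded.

## References

[1] T.B. Armstrong, M. Kolesár, Optimal inference in a class of regression models, *Econometrica*, **86**:2 (2018), 655–683.

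[2] D. Belomestny, A. Goldenshluger, Nonparametric density estimation from observations with multiplicative measurement errors, *Ann. Inst. Henri Poincaré Probab. Stat.*, **56**:1 (2020), 36–67.

[3] S. Brenner Miguel, F. Comte, J. Johannes, Linear functional estimation under multiplicative measurement errors, arXiv:2111.14920.

[4] T.T. Cai, M.G. Low, An adaptation theory for nonparametric confidence intervals, *Ann. Statist.*, **32**:5 (2004), 1805–1840.

[5] T.T. Cai, M.G. Low, Y. Xia, Adaptive confidence intervals for regression functions under shape constraints, *Ann. Statist.*, **41**:2 (2013), 722–750.

[6] A. Carpentier, S. Delattre, E. Roquain, N. Verzelen, Estimating minimum effect with outlier selection, *Ann. Statist.*, **49**:1 (2021), 272–294.

[7] C. Chesneau, Wavelet estimation of a density in a GARCH-type model, *Comm. Statist. Theory Methods*, **42**:1 (2013), 98–117.

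[8] D. Chetverikov, D. Wilhelm, Nonparametric instrumental variable estimation under monotonicity, *Econometrica*, **85**:4 (2017), 1303–1320. (An earlier instance of a binding constraint weakening ill-posedness, as in Theorem 2.1.)

[9] D.L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.*, **22**:1 (1994), 238–270.

[10] W. Härdle, G. Kerkyacharian, D. Picard, A. Tsybakov, Wavelets, Approximation and Statistical Applications, Springer-Verlag, New York, 1998.

[11] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, **113**:2 (1999), 221–253.

[12] M.G. Low, On nonparametric confidence intervals, *Ann. Statist.*, **25**:6 (1997), 2547–2554.

[13] R.J. McCann, Exact solutions to the transportation problem on the line, *Proc. R. Soc. Lond. A*, **455** (1999), 1341–1380.

[14] M. Sion, On general minimax theorems, *Pacific J. Math.*, **8**:1 (1958), 171–176.

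[15] Y. Vardi, Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation, *Biometrika*, **76**:4 (1989), 751–761.

[16] C. Wu, J.R. Wang, X.C. Zeng, Adaptive and optimal point-wise estimations for densities in GARCH-type model by wavelets, *J. Comput. Math.*, **40**:1 (2022), 108–126.

[17] Y. Wu, P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, *Ann. Statist.*, **48**:4 (2020), 1981–2007.
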